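# Local Calibration: Minimax Rates for Laplace Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is locally calibrated if its forecasts are correct on average among inputs that receive the same forecast and lie close together in a feature space. It is known how to estimate the local calibration error, but not how much data is needed to make it small. We determine this amount up to logarithmic factors for arbitrary distributions, features in $[0,1]^d$, and $m+1$ classes, with $d$ and $m$ fixed. Predictors may be randomized, and errors are conditioned on the exact forecast. The answer is governed by

$$\kappa=d\Big(1-\Big(\frac d{d+1}\Big)^m\Big).$$

At a fixed bandwidth, making the error in the worst neighborhood at most $\epsilon$ takes $\widetilde\Theta(\epsilon^{-2-\kappa})$ examples on average over forecasts, and $\widetilde\Theta(\epsilon^{-3-\kappa})$ examples for every forecast. The upper bounds hold for every positive Lipschitz kernel. The lower bounds hold for the Euclidean Laplace kernel and, for binary outcomes, for the $\ell_1$ Laplace kernel. Since $\kappa<\min(d,m)$, the first rate is polynomially better than both feature-space histograms and general multicalibration. For these Laplace kernels we also determine how the first rate depends on the bandwidth and, for binary outcomes, the cost of preserving a base model's accuracy.

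## 1 Introduction

A risk score helps a patient only if it is reliable for similar patients. Global calibration does not promise this, and calibration for each individual cannot be verified for a deterministic forecaster [Zhao et al., 2020]. Luo et al. [2022] proposed an intermediate notion, the local calibration error (LCE), which weights the population by a kernel around a point in feature space. They bounded the number of examples needed to *measure* it, and evaluated their recalibration method, LoRe, empirically. This leaves open how many examples are needed to *achieve* local calibration.

Existing methods give two answers when the error is averaged over forecasts. One can cut the feature space into cells of width $\epsilon$ and predict cell averages, using about $\epsilon^{-2-d}$ examples. One can also treat the kernels as groups and apply multicalibration, using about $\epsilon^{-2-m}$ examples. The latter rate is optimal for worst-case group families [Collina et al., 2026].

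We show that neither answer is optimal for any $d,m\ge1$. The optimal exponent for Laplace kernels is $2+\kappa$, in the cases listed below. It equals the exponent of global calibration at $d=0$. It tends to that of multicalibration as $d\to\infty$, and to that of the histogram as $m\to\infty$.

The gain comes from a cancellation. Rounding a forecast to a grid of width $h$ leaves a bias of order $h$. This bias can be removed by giving the same rounded forecast to a few inputs that lie within distance $\delta$ and whose outcomes are biased the other way. A Lipschitz kernel then sees an error of only $\delta h$. The difficulty is that the right inputs to mix depend on conditional probabilities that cannot be learned. Our method forms the mixtures in one pass, which lets an online forecaster stand in for those probabilities.

Our contributions are as follows. (1) We give a randomized recalibration method, *reserve binning*, with distribution-free guarantees for positive Lipschitz kernels. (2) We prove matching lower bounds, for both the expected and the maximum local error, for the Euclidean Laplace kernel with any fixed number of classes and for the $\ell_1$ kernel of Luo et al. with binary outcomes. (3) In these cases we show that, for the expected error, bandwidth $\gamma$ costs a factor $\gamma^{-d}$. For binary outcomes, preserving a base model's Brier score costs as much as one more feature dimension.

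## 2 Background and Related Work

### 2.1 Global Calibration and Multicalibration

A constant predictor attains global calibration error $\epsilon$ from $O(\epsilon^{-2})$ examples. Multicalibration [Hébert-Johnson et al., 2018] requires calibration on every group in a family. In its swap form [Gopalan et al., 2023], the group may depend on the forecast, as our kernel centers do.

For worst-case families of polynomial size, Collina et al. [2026] establish the sample complexity $\widetilde\Theta(\epsilon^{-3})$ for scalar means and the exponent $m+2$ for $m$-dimensional means. Lu, Balasubramanian et al. [2026] extend this to multilevel properties, and Noarov and Roth [2026] attain the scalar rate with deterministic predictors.

Lu, Noarov and Roth [2026] prove the rate $\widetilde\Theta(\epsilon^{-5/2})$ for the weaker goal of calibrated multiaccuracy, by learning a score and then rounding it at random. Their lower bound uses one linear test and is the closest precedent for our case $d=m=1$.

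### 2.2 Local Calibration

Luo et al. [2022] define the LCE and its maximum, the MLCE, and prove a uniform estimation bound. Barbera et al. [2026] extend the definitions to multiple classes, bound the metrics of a predictor that is assumed to be locally calibrated, and propose a training method. Neither work gives a minimax rate for achieving local calibration.

### 2.3 Methods That We Build On

Our forecaster is the multiplicative-weights and minimax construction of Lee et al. [2022] and Noarov et al. [2025], followed by an online-to-batch conversion. Huang et al. [2026] refine a grid of forecasts adaptively. Omniprediction work measures the error of a level by a covariance [Gopalan et al., 2022]. The last step of our lower bound, decoding hidden perturbations and applying Fano's inequality, follows Collina et al. [2026]. The new ingredients are the one-pass cancellation scheme and the matching multiscale instance.

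## 3 The Sample Complexity of Local Calibration

### 3.1 Error Metrics

An input $X$ has features $Z=\phi(X)\in[0,1]^d$ and an outcome $Y\in\{0,e_1,\dots,e_m\}\subset\mathbb R^m$. Forecasts lie in the convex hull $\Delta$ of these outcomes. Confidence calibration is the case $m=1$, where $Y$ indicates that the classifier is correct. We assume nothing about the distribution of $(Z,Y)$.

A predictor draws a forecast $V$ from a distribution that depends on the input. We call each event $\{V=v\}$ a *level*. Write $\|\cdot\|$ for the maximum norm. For a kernel $k$, set

$$\mathrm{LCE}(z,v)=\frac{\|\mathbb E[k(z,Z)(Y-v)\mid V=v]\|}{\mathbb E[k(z,Z)\mid V=v]},\qquad L(v)=\sup_{z\in[0,1]^d}\mathrm{LCE}(z,v),$$

$$\mathrm{ELCE}=\mathbb E\,L(V),\qquad \mathrm{MLCE}=\operatorname{ess\,sup}L(V).$$

For a constant kernel these are the usual expected and maximum calibration errors. The ELCE also bounds the average of $\mathrm{LCE}(Z,V)$. The Laplace kernels are

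$$k_\gamma(z,z')=\exp(-\|z-z'\|_p/\gamma),\qquad p\in\{1,2\}.$$

Luo et al. use $p=1$ and $m=1$.

Let $n_E(\epsilon)$ be the least sample size from which some learner achieves $\mathrm{ELCE}\le\epsilon$ with probability at least $2/3$, for every distribution. Define $n_M(\epsilon)$ likewise for the MLCE. Put

$$\theta=\frac d{d+1},\qquad \kappa=\kappa(d,m)=\theta+\theta^2+\dots+\theta^m=d(1-\theta^m).$$

Constants $c,C,\epsilon_0$ may depend on $d$, $m$ and, except in Theorem 2, the kernel. We assume $\epsilon\le\epsilon_0$. Tildes hide powers of $\log(1/\epsilon)$.

### 3.2 Optimal Rates

**Theorem 1.** *Fix $d,m\ge1$. For every Lipschitz kernel $k:[0,1]^d\times[0,1]^d\to(0,1]$,*

$$n_E(\epsilon)=\widetilde O(\epsilon^{-2-\kappa}),\qquad n_M(\epsilon)=\widetilde O(\epsilon^{-3-\kappa}).$$

*Both bounds are tight up to logarithmic factors for the Laplace kernel of any fixed bandwidth, if $p=2$ or if $p=m=1$.*

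For $p=m=1$, the lower bounds persist if $L(v)$ uses only centers $z$ that receive forecast $v$ with positive probability. They therefore apply to the restriction on centers in the original MLCE.

| Dimension $d$ | Classes | Optimal ELCE | Optimal MLCE |
|---|---|---|---|
| 1 | 2 | $n^{-2/5}$ | $n^{-2/7}$ |
| 2 | 2 | $n^{-3/8}$ | $n^{-3/11}$ |
| 3 | 2 | $n^{-4/11}$ | $n^{-4/15}$ |
| 2 | 3 | $n^{-9/28}$ | $n^{-9/37}$ |

*Table 1: Optimal errors from $n$ examples, up to logarithms. The last row is for $p=2$.*

The MLCE costs an extra factor $1/\epsilon$ because of rare subpopulations. A subpopulation of mass about $\epsilon$ is too large to be hidden in other levels, yet supplies only an $\epsilon$ fraction of the data.

The next result quantifies the trade-off between locality and sample size.

**Theorem 2.** *Fix $d,m\ge1$, and let $p=2$ or $p=m=1$. For all $\gamma\in(0,1]$ and $\epsilon\le\epsilon_0$,*

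$$n_E(\epsilon)=\widetilde\Theta(\gamma^{-d}\epsilon^{-2-\kappa}),$$

*where the tilde now hides powers of $\log(1/(\gamma\epsilon))$.*

In post-hoc recalibration, the learner and the predictor also see a base forecast $\hat p(X)\in\Delta$, whose accuracy should be preserved.

**Theorem 3.** *Fix $d,m\ge1$ and a kernel as in Theorem 1. Then $\widetilde O(\epsilon^{-2-\kappa(d+m,m)})$ examples suffice to achieve, with probability at least $2/3$,*

$$\mathrm{ELCE}\le\epsilon\quad\text{and}\quad \mathbb E\|Y-V\|_2^2\le\mathbb E\|Y-\hat p(X)\|_2^2+\epsilon .$$

*For $m=1$ this bound is $\widetilde O(\epsilon^{-3+1/(d+2)})$. In that case it is tight up to logarithmic factors for both Laplace kernels, in the worst case over distributions and base forecasts.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

## 4 Reserve Binning

Let $\mathcal G$ be a finite family of 1-Lipschitz functions $[0,1]^d\to[0,1]$ that contains the constant $1$. Let $\zeta$ be a failure probability. For $0\le j\le m$, let $h_j$ and $\delta_j$ be the largest powers of two not exceeding $\epsilon^{\theta^j}$ and $\epsilon^{1-\theta^j}$, respectively. Thus $h_j\delta_j\le\epsilon$ and $1=\delta_0\ge\dots\ge\delta_m$. Put

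$$\Lambda=C\log\frac{|\mathcal G|}{\epsilon\zeta},\qquad N=\lceil\Lambda/\epsilon^2\rceil$$

for a large constant $C$.

The method reads the examples in order. For example $s$ it draws a provisional forecast $f_s$, and it sorts the pair $(Z_s,f_s)$ into a bucket. We describe the sorting first.

### 4.1 Sorting Forecasts into Levels

A *packet* is a finitely supported probability measure on pairs $(z,f)$. Its *value* is the mean of $f$. Example $s$ starts as the point mass at $(Z_s,f_s)$ and travels through layers $j=m,m-1,\dots,0$.

A *node* of layer $j$ is a pair $(Q,F)$. Here $Q$ is a dyadic feature cube of side $\delta_j$. The set $F\subseteq[0,1]^m$ is obtained by fixing $m-j$ distinct coordinates, the first at a multiple of $h_m$, the next at a multiple of $h_{m-1}$, and so on. A node receives only packets whose features lie in $Q$ and whose value lies in $F$. Since $d(1-\theta^j)=\theta+\dots+\theta^j$, the number of nodes in layer $j$ is

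$$M_j\le C\delta_j^{-d}\prod_{i>j}h_i^{-1}\le C\epsilon^{-\kappa}.\tag{1}$$

Nodes store packets in *buckets*. A bucket closes when it holds $N$ packets. We write $\sigma_b$ for the average of the packets in a closed bucket $b$.

A node of layer $0$ fills one bucket at a time and declares each closed bucket a level. A node of layer $j\ge1$ works in consecutive *blocks*, each with up to two phases.

**Collection.** Buckets are indexed by dyadic cubes of forecast space. The block starts with one open bucket, indexed by $[0,1]^m$. An arriving packet joins the open bucket whose cube contains its value. When a bucket closes, there are two cases.

- If its cube has side $h_j$, it is declared a level and the block ends.
- Otherwise it becomes a *reserve*, and buckets are opened for the $2^m$ children of its cube.

Collection stops once the block has $K_j=3^m\log_2(1/h_j)+1$ reserves.

**Rounding.** For each of the next $N$ packets $\sigma$, with value $f$, do the following.

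1. Choose a reserve $b$ of this block whose value $f'$ satisfies $\|f'-f\|\ge t$, where $t$ is the side of its cube. Lemma 1 shows that one exists.
2. Choose a coordinate $i$ attaining $\|f'-f\|$. Take the least $\rho\ge0$ for which $f_i+\rho(f_i'-f_i)$ is a multiple of $h_j$.
3. Send the packet $(1-\rho)\sigma+\rho\sigma_b$ to layer $j-1$, with coordinate $i$ now fixed.

The block then ends. All ties are broken by a fixed rule.

A block opens at most $1+2^mK_j$ buckets. It therefore consumes at most $JN$ packets, where $J=2+2^m\max_{j\ge1}K_j=O(\log(1/\epsilon))$. We run the method on

$$n=n(\epsilon)=2J^mN\sum_jM_j=\widetilde O\big(\epsilon^{-2-\kappa}\log(|\mathcal G|/\zeta)\big)$$

examples.

### 4.2 Provisional Forecasts

Suppose the pair $(z,f)$ arrives at time $s$. Its packet comes to rest in exactly one bucket $b$. Let $a_{s,b}(z,f)$ be the product of the factors $1-\rho$ that it meets on the way, and set $a_{s,b'}(z,f)=0$ for all other buckets. These functions are determined before example $s$ is read.

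A bucket is named by its node, block number and cube, so there are $\epsilon^{-O(1)}$ possible names. For each test $\psi=(b,g,i,\pm)$, with $g\in\mathcal G$ and $i\le m$, put

$$\xi_{s,\psi}(z,f,y)=a_{s,b}(z,f)\big(\pm g(z)(y_i-f_i)-\epsilon\big),\qquad w_{s,\psi}=\prod_{s'<s}\big(1+\epsilon\,\xi_{s',\psi}(Z_{s'},f_{s'},Y_{s'})\big).$$

Fix a finite $\epsilon$-net of $\Delta$. For each $z$, choose a distribution $\pi_s(z)$ on the net such that

$$\mathbb E_{f\sim\pi_s(z)}\sum_\psi w_{s,\psi}\,\xi_{s,\psi}(z,f,y)\le0\quad\text{for all }y\in\Delta.\tag{2}$$

Such a distribution exists by the minimax theorem. Indeed, the payoff is affine in $y$, and for each $y$ the nearest net point makes every term nonpositive. We draw $f_s\sim\pi_s(Z_s)$ before looking at $Y_s$.

### 4.3 The Resulting Predictor

Define the *own content* of bucket $b$, and its counterpart on a new input, by

$$\nu_b=\sum_sa_{s,b}(Z_s,f_s)\,\delta_{(Z_s,f_s)},\qquad p_b(z)=\frac1n\sum_s\mathbb E_{f\sim\pi_s(z)}a_{s,b}(z,f),$$

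where $\delta_{(z,f)}$ is a point mass. Expanding the reserves that were mixed into a level $\ell$ gives

$$N\sigma_\ell=\sum_b\omega_{\ell,b}\,\nu_b,\qquad \omega_{\ell,b}\ge0.$$

On a new input $z$, the predictor outputs the value $v_\ell$ of $\sigma_\ell$ with probability $q_\ell(z)=\sum_b\omega_{\ell,b}\,p_b(z)$. With the remaining probability it abstains.

**Proposition 1.** *We have $\sum_\ell q_\ell\le1$, and there are at least $n/(2J^mN)$ levels. With probability at least $1-\zeta$, every level $\ell$ and every $g\in\mathcal G$ satisfy*

$$\frac N{2n}\le\mathbb E\,q_\ell(Z)\le\frac{2N}n,\qquad \big\|\mathbb E[q_\ell(Z)g(Z)(Y-v_\ell)]\big\|\le C\epsilon\,\mathbb E\,q_\ell(Z).$$

One run thus calibrates at least a $1/(4J^m)$ fraction of the population. The full method repeats it on the inputs where it abstains (Appendix B).

## 5 Conclusion

For Laplace kernels, in the cases above, local calibration has its own minimax rate, strictly between the rates of global calibration and multicalibration. The rate gives a precise price for each feature dimension and for each reduction in bandwidth.

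Several questions remain open. We do not prove tightness for the $\ell_1$ kernel with $d,m\ge2$, or in Theorem 3 with $m\ge2$. Our lower bounds do not cover the weaker metric $\mathbb E\,\mathrm{LCE}(Z,V)$, or metrics that condition on a fixed set of coarse bins. Our predictors are randomized, and we do not know whether deterministic ones attain the same rates.

## References

- C. Barbera, L. Perini, G. De Toni, A. Passerini, A. Pugnana. Multiclass local calibration with the Jensen–Shannon distance. AISTATS, 2026. arXiv:2510.26566.
- N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. 2026. arXiv:2604.21923.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
- P. Gopalan, M. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS, 2023.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
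- Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multicalibration. 2026. arXiv:2605.09273.
- D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. NeurIPS, 2022.
- J. Lu, K. Balasubramanian, A. Podkopaev, S. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. 2026. arXiv:2608.04288.
- J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. 2026. arXiv:2611.03305.
- R. Luo, A. Bhatnagar, Y. Bai, S. Zhao, H. Wang, C. Xiong, S. Savarese, S. Ermon, E. Schmerling, M. Pavone. Local calibration: Metrics and recalibration. UAI, 2022. arXiv:2102.10809.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. ICML, 2025.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. 2026. arXiv:2606.20557.
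- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- S. Zhao, T. Ma, S. Ermon. Individual calibration with randomized forecasting. ICML, 2020.

## Appendix A: Proof of Proposition 1

Define the *defect* of a packet by $D(\sigma)=\max_{g\in\mathcal G}\|\mathrm{Cov}_\sigma(g(z),f)\|$. Suppose $\sigma=\sum_i\lambda_i\sigma_i$ is a mixture of packets whose features lie in one cube of side $\delta$. Let $\bar f$ and $\bar f_i$ be their values. The law of total covariance gives

$$D(\sigma)\le\sum_i\lambda_iD(\sigma_i)+\delta\sum_i\lambda_i\|\bar f_i-\bar f\|.\tag{3}$$

**Lemma 1.** *For every input sequence, the sorting procedure is well defined and:*

*(a) every level has $D(\sigma_\ell)\le3m\epsilon$;*

*(b) there are at least $n/(2J^mN)$ levels;*

*(c) $\sum_\ell\omega_{\ell,b}\le1$ for every bucket $b$, and $\sum_b\omega_{\ell,b}\le2^m$ for every level $\ell$.*

*Proof.* The reserves of a block have distinct cubes, whose sides take at most $\log_2(1/h_j)$ values, all at least $2h_j$. For each side $t$, at most $3^m$ dyadic cubes have closures at distance less than $t$ from $f$. A reserve's value lies in the closure of its cube. Hence one of the $K_j$ reserves satisfies $\|f'-f\|\ge t$.

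Both $f$ and $f'$ lie in $F$, so the chosen coordinate is not yet fixed, and the new value stays in $F$. The feature cubes are nested, so the new packet belongs to a node of layer $j-1$. Moreover,

$$\rho t\le\rho\|f'-f\|\le h_j,\qquad\text{and so}\qquad\rho\le1/2.$$

(a) We show that packets entering layer $j$ have defect at most $e_j=3(m-j)\epsilon$. This holds for the point masses entering layer $m$. By (3), a closed bucket of side $t$ in layer $j$ has defect at most $e_j+\delta_jt$. Applying (3) again, a rounded packet has defect at most

$$e_j+\rho\,\delta_jt+2\rho(1-\rho)\,\delta_j\|f'-f\|\le e_j+3\delta_jh_j\le e_{j-1}.$$

A level in layer $j\ge1$ has defect at most $e_j+\delta_jh_j\le3m\epsilon$. In layer $0$, all packets at a node have the same value, so a level has defect at most $e_0=3m\epsilon$.

(b) Let layer $j$ receive $n_j$ packets and produce $T_j$ levels. Each completed block produces a level or sends on $N$ packets. Each node has at most one incomplete block. Thus

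$$T_j+\frac{n_{j-1}}N\ge\frac{n_j}{JN}-M_j\quad(j\ge1),\qquad T_0\ge\frac{n_0}N-M_0 .$$

By induction, $\sum_{i\le j}T_i\ge n_j/(J^jN)-\sum_{i\le j}M_i$. Take $j=m$ and use the definition of $n$.

(c) A closed bucket satisfies $N\sigma_b=\nu_b+\sum_{b'}c_{b,b'}N\sigma_{b'}$, where $b'$ ranges over reserves in layers of higher index. A reserve is used by at most $N$ packets, each with weight at most $1/2$, so $\sum_bc_{b,b'}\le1$. A level is never used as a reserve.

Expanding gives $\omega_{\ell,b'}=\mathbf 1[\ell=b']+\sum_b\omega_{\ell,b}c_{b,b'}$. Induction from layer $0$ upward yields $\sum_\ell\omega_{\ell,b'}\le1$.

Only closed buckets have $\omega_{\ell,b}>0$. Each of them has own content of mass at least $2^{-m}N$, because $1-\rho\ge1/2$. Since $N\sigma_\ell$ has mass $N$, we get $\sum_b\omega_{\ell,b}\le2^m$. ∎

Since $\sum_bp_b\le1$, part (c) gives $\sum_\ell q_\ell\le1$. It remains to prove the probabilistic claims. Abbreviate $a_{s,b}=a_{s,b}(Z_s,f_s)$, and note that $\sum_sa_{s,b}\le N$.

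**Step 1: the forecasts are unbiased in every bucket.** The weights are positive, and by (2) their sum is a supermartingale. By Markov's inequality and the choice of $\Lambda$, with probability at least $1-\zeta/2$ all final weights are at most $e^\Lambda$. We have $|\xi_{s,\psi}|\le2a_{s,b}$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\epsilon\sum_s\xi_{s,\psi}\le\Lambda+4\epsilon^2N\le5\epsilon^2N$. This gives

$$\Big\|\sum_sa_{s,b}\,g(Z_s)(Y_s-f_s)\Big\|\le6\epsilon N\quad\text{for all }b\text{ and }g.\tag{4}$$

**Step 2: passing to the population.** Let $\varphi(z,y)$ be $g(z)$ or $g(z)y_i$. Put

$$S=\sum_sa_{s,b}\,\varphi(Z_s,Y_s),\qquad \bar S=n\,\mathbb E[p_b(Z)\varphi(Z,Y)],$$

where the expectation is over a fresh example. The summands of $S$ lie in $[0,1]$, and $\bar S$ is the sum of their conditional expectations. Therefore $\exp(\lambda S-(e^\lambda-1)\bar S)$ has expectation at most $1$ for every real $\lambda$.

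Take $\lambda=\pm\epsilon$ and apply a union bound. With probability at least $1-\zeta/2$, we have $|S-\bar S|\le\epsilon\bar S+\Lambda/\epsilon$ for all $b$ and $\varphi$. Since $S\le N$ and $\Lambda/\epsilon\le\epsilon N$, it follows that $\bar S\le2N$ and

$$|S-\bar S|\le3\epsilon N.\tag{5}$$

**Step 3: combining buckets.** Inequalities (4) and (5) hold for all buckets at once, so we may sum them with the data-dependent weights $\omega_{\ell,b}$. Taking $\varphi=1$ gives $|n\,\mathbb Eq_\ell-N|\le3\cdot2^m\epsilon N\le N/2$. Using (5) twice and (4) once gives

$$n\big\|\mathbb E[q_\ell\, g\,(Y-v_\ell)]\big\|\le N\Big\|\int g(z)(f-v_\ell)\,d\sigma_\ell\Big\|+12\cdot2^m\epsilon N\le(3m+12\cdot2^m)\,\epsilon N,$$

where the last step is Lemma 1(a). ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Removing Abstentions

For a predictor that never abstains, let $R(v)=\max_{g\in\mathcal G}\|\mathbb E[g(Z)(Y-v)\mid V=v]\|$.

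**Proposition 2.** *With probability at least $1-\zeta$, one can achieve $\mathbb E R(V)\le\epsilon$ from $\widetilde O(\epsilon^{-2-\kappa}\log(|\mathcal G|/\zeta))$ examples, and $\max_vR(v)\le\epsilon$ from $\widetilde O(\epsilon^{-3-\kappa}\log(|\mathcal G|/\zeta))$ examples.*

*Proof.* Let $\alpha=1/(4J^m)$, with $J$ computed at tolerance $\epsilon$, and let $s_t=(1-\alpha)^t$. We run rounds $t=0,1,\dots$ while $s_t\ge\epsilon/\epsilon_0$. There are $\widetilde O(1)$ rounds, and we divide the failure probability among them. Round $t$ has tolerance $\epsilon_t=\epsilon/s_t$ for the first claim and $\epsilon_t=\epsilon$ for the second.

In round $t$, draw $\lceil4n(\epsilon_t)/s_t\rceil$ fresh examples and keep those on which the current predictor abstains. If at least $n(\epsilon_t)$ remain, apply Proposition 1 to the first $n(\epsilon_t)$ of them. They are independent draws from the distribution conditioned on abstention. Use the resulting predictor whenever the current one abstains.

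By induction, the abstention probability before round $t$ is at most $s_t$. Indeed, if it exceeds $s_{t+1}$, then a Chernoff bound supplies enough examples, and Proposition 1 removes an $\alpha$ fraction of it. The final abstention probability is $O(\epsilon)$. Perturb the values by at most $\epsilon$ so that distinct levels have distinct values.

For the first claim, give the remaining inputs one new value. Round $t$ contributes at most $C\epsilon_ts_t=C\epsilon$ to $\mathbb ER(V)$. It uses $\widetilde O(\epsilon^{-2-\kappa}s_t^{1+\kappa}\log(|\mathcal G|/\zeta))$ examples.

For the second claim, send each remaining input to a uniformly random level from round $0$. These levels have equal masses up to a factor of $4$, and total mass at least $\alpha$. Each therefore gains an $O(\epsilon/\alpha)$ fraction of its mass, so $\max_vR(v)=\widetilde O(\epsilon)$. Each round uses $\widetilde O(\epsilon^{-3-\kappa}\log(|\mathcal G|/\zeta))$ examples.

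In both cases, rescaling $\epsilon$ by a polylogarithmic factor finishes the proof. ∎

### B.2 Theorems 1–3

**Theorem 1.** Let $A\ge1$ be a Lipschitz constant of $k$. Let $\mathcal G$ consist of the constant $1$ and the functions $k(z,\cdot)/A$ for $z$ in an $\epsilon$-grid. By compactness, $k$ is bounded below by a positive constant. Hence $L(v)\le C(R(v)+\epsilon)$, and Proposition 2 applies.

**Theorem 2.** Split the feature space into $G=\lceil1/\gamma\rceil^d$ equal cubes. For a level contained in a cube $Q$ with center $z_Q$, the LCE is unchanged if $k_\gamma(z,\cdot)$ is replaced by $k_\gamma(z,\cdot)/k_\gamma(z,z_Q)$. After $Q$ is rescaled to the unit cube, these functions take values in $[1/C,C]$ and are $C$-Lipschitz. They are also $(C/\gamma)$-Lipschitz in $z$, so they have nets of polynomial size.

Apply Proposition 2 in each cube, with $\zeta=1/(10G)$ and the smallest tolerance that the cube's sample permits. Perturb the values so that different cubes share none. Take $\widetilde O(G\epsilon^{-2-\kappa})$ examples in total.

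Cubes with $G\Pr(Q)\le\epsilon$ contribute at most $\epsilon$ to the ELCE. By a Chernoff bound, every other cube receives at least half its expected number of examples. Its conditional ELCE is then at most $C\epsilon\,(G\Pr(Q))^{-1/(2+\kappa)}$. By Jensen's inequality,

$$\sum_Q\Pr(Q)\,(G\Pr(Q))^{-1/(2+\kappa)}\le1,$$

so the ELCE is $O(\epsilon)$.

**Theorem 3.** Use $(Z,\hat p(X))\in[0,1]^{d+m}$ as the features, and add the $m$ coordinates of $\hat p$ to $\mathcal G$. The ELCE is bounded as before. We also have

$$\|Y-V\|_2^2-\|Y-\hat p\|_2^2\le2\langle\hat p-V,\,Y-V\rangle,$$

and the right side has expectation at most $4m\,\mathbb ER(V)$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 The Hard Distributions

Let $\eta=\epsilon/\log(1/\epsilon)$ and $\beta=1/(8m)$. For $1\le j\le m$, put

$$B_j=\lfloor\epsilon^{-\theta^j/d}\rfloor,\qquad m_j=B_j^d,\qquad I=\prod_{j=1}^m\{0,\dots,m_j-1\}.$$

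Then $|I|\asymp\epsilon^{-\kappa}$ and $m_j/\delta_j\le C/\epsilon$, with $\delta_j$ as in Section 4.

Start with the cube $Q_\emptyset=[1/2,3/4]^d$. Divide each cube $Q_{i_1\dots i_{j-1}}$ into $m_j$ equal subcubes, numbered in lexicographic order. Let $Q_{i_1\dots i_j}$ be the concentric cube of one third the side inside subcube $i_j$. Its side is of order $\delta_j$.

For $i\in I$, let the *atom* $z_i$ be the center of $Q_i$. Add one more atom, $z_o=(1/4,\dots,1/4)$. For every cube in the construction, the concentric cube of twice the side contains no additional atoms.

For $\tau\in\{0,1\}^I$, the distribution $P_\tau$ spreads mass $w$ uniformly over the atoms $z_i$ and puts mass $1-w$ on $z_o$. At $z_o$ we set $Y=0$. At $z_i$, the mean of $Y$ has coordinates

$$\bar y_{i,j}=\beta\,(1+i_j/m_j)+\eta\,\tau_i\,\mathbf 1[j=1].$$

We take $w=1$ for the ELCE and $w=\eta$ for the MLCE.

Fix a predictor and a forecast $v$. Let $\mu$ be the law of $Z$ given $V=v$, which does not depend on $\tau$. Let $r=(\bar y-v)\mu$ be the residual measure, with coordinates $r_1,\dots,r_m$. Write $L=L(v)$, and write $k*r(z)=\int k_\gamma(z,z')\,dr(z')$. Since the kernel is at most $1$, we have $\|k*r(z)\|\le L$ for all $z\in[0,1]^d$.

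### C.2 The Kernel Detects Residuals in Small Cubes

**Lemma 2.** *Let $p=2$ or $p=m=1$. For all $j\ge1$ and all $i_1,\dots,i_j$,*

$$|r_j(Q_{i_1\dots i_j})|\le CL/\delta_j,\qquad |r_1(\{z_o\})|\le CL/\delta_1.$$

*If $v_1<\beta/2$, then also $|r_1(Q_\emptyset)|\le CL$.*

*Proof for $p=2$.* We treat one coordinate of $r$ at a time.

**Step 1.** The function $k(z)=e^{-\|z\|_2/\gamma}$ has Fourier transform $c(1+\gamma^2\|\xi\|_2^2)^{-(d+1)/2}$. Put $A=1-\gamma^2\nabla^2$. Every $\varphi\in C_c^\infty$ equals $k*\chi$ with $\chi=c'A^{(d+1)/2}\varphi$. Hence

$$\Big|\int\varphi\,dr\Big|\le\|\chi\|_{L^1}\sup_{\mathbb R^d}|k*r|.\tag{6}$$

For odd $d$, the operator $A^{(d+1)/2}$ is a differential operator of order $d+1$. For even $d$, apply to $u=A^{d/2}\varphi$ the inequality

$$\|A^{1/2}u\|_{L^1}\le C\|u\|_{L^1}^{1/2}\|Au\|_{L^1}^{1/2}.$$

It follows from $A^{1/2}=c\int_0^\infty(1-e^{-tA})\,t^{-3/2}\,dt$ and $\|(1-e^{-tA})u\|_{L^1}\le\min(2\|u\|_{L^1},\,t\|Au\|_{L^1})$.

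For either parity we obtain two bounds. First, $\|\chi\|_{L^1}\le C/\delta$ if $\varphi$ is a fixed smooth bump rescaled to width $\delta\le1$. Second, $\|\chi\|_{L^1}\le C\|\varphi\|_{C^{d+2}}$ if $\varphi$ is supported in the unit cube.

**Step 2.** We claim that every finite signed measure $r$ supported in $[1/4,3/4]^d$ satisfies

$$\sup_{\mathbb R^d}|k*r|\le C\sup_{[0,1]^d}|k*r|.$$

Otherwise there are measures $r^{(n)}$ for which the left supremum is $1$ and the right supremum tends to $0$. By (6), they are bounded functionals on $C^{d+2}$. A subsequence therefore converges weakly to a distribution $r^\infty$ supported in $[1/4,3/4]^d$.

Fix a smooth cutoff that equals $1$ near this cube and is supported in $(1/8,7/8)^d$. For $z\notin[0,1]^d$, the functions $k(z-\cdot)$ multiplied by the cutoff are bounded in $C^{d+3}$, hence precompact in $C^{d+2}$. So $k*r^{(n)}$ converges uniformly outside the unit cube, which shows that $r^\infty\ne0$.

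On the other hand, $k*r^\infty=0$ on $(0,1)^d$. For every even mollifier $u$ of small support, this gives

$$0=\langle k*r^\infty,\;u*u*r^\infty\rangle=c\int\hat k\,|\hat u\,\widehat{r^\infty}|^2.$$

Since $\hat k>0$, we get $r^\infty=0$, a contradiction.

To finish, apply (6) to a bump that equals $1$ on the cube in question and vanishes outside its double. For $z_o$, use a bump of constant width.

*Proof for $p=m=1$.* The kernel is a product of one-dimensional Laplace kernels. Its reproducing kernel Hilbert space $\mathcal H$ is thus the tensor product of $d$ copies of $H^1(\mathbb R)$, up to equivalence of norms. For $u\in\mathcal H$,

$$\int u\,dr\le\|u\|_{\mathcal H}\Big(\int k*r\,dr\Big)^{1/2}\le\|u\|_{\mathcal H}\big(L\|r\|_{TV}\big)^{1/2}.\tag{7}$$

This uses only centers in the support of $\mu$.

The mean $\bar y$ increases along the lexicographic order of the atoms, with $z_o$ first. Let $z^\circ$ be the first atom with $\bar y\ge v$, and define on the atoms

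$$u(z)=1+\sum_{a=1}^d2^{d+1-a}\operatorname{sgn}(z_a-z_a^\circ).$$

If there is no such atom, take $u=-1$. Then $u\ge1$ from $z^\circ$ onward and $u\le-1$ before it. Hence $\int u\,dr\ge\|r\|_{TV}$.

Distinct coordinate values of atoms differ by at least $c\delta_1$. Each sign function therefore extends piecewise linearly, with a fixed cutoff in every coordinate, to an element of $\mathcal H$ of norm $O(\delta_1^{-1/2})$. So (7) gives $\|r\|_{TV}\le CL/\delta_1$.

If $v<\beta/2$, we can instead take $u=-1$ at $z_o$ and $u=1$ on $Q_\emptyset$, with $\|u\|_{\mathcal H}=O(1)$. Then (7) gives $\|r\|_{TV}\le CL$. ∎

Call a forecast $v$ *low* if $v_1<\beta/2$, and *high* otherwise. Let $i^*=i^*(v)\in I$ be the index for which each $\beta(1+i^*_j/m_j)$ is closest to $v_j$.

**Lemma 3.** *If $v$ is low, then $\mu(Q_\emptyset)\le CL$. If $v$ is high, then $1-\mu(\{z_{i^*}\})\le CL/\eta$.*

*Proof.* If $v$ is low, then $\bar y_1-v_1\ge\beta/2$ on $Q_\emptyset$, and the last claim of Lemma 2 applies.

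If $v$ is high, Lemma 2 gives $\mu(\{z_o\})\le CL/\delta_1\le CL/\eta$. Now fix $j$ and $i_j\ne i_j^*$. Since $\eta\le\beta/(4m_1)$, the difference $\bar y_j-v_j$ has constant sign on $Q_{i_1^*\dots i_{j-1}^*i_j}$. Its magnitude there is at least $\beta|i_j-i_j^*|/(4m_j)$. By Lemma 2,

$$\mu\big(Q_{i_1^*\dots i_{j-1}^*i_j}\big)\le\frac{CL\,m_j}{\delta_j\,|i_j-i_j^*|}\le\frac{CL}{\epsilon\,|i_j-i_j^*|}.$$

These cubes cover every atom $z_i$ with $i\ne i^*$. Summing over $i_j$ and $j$ gives $CL\log(1/\epsilon)/\epsilon=CL/\eta$. ∎

### C.3 Proof of the Lower Bounds in Theorem 1

Say that a predictor *succeeds* for $\tau$ if its error under $P_\tau$ is at most $c_0\eta$, for a small constant $c_0$. The error is the ELCE when $w=1$ and the MLCE when $w=\eta$.

**Step 1: a successful predictor nearly determines $\tau$.** Suppose one predictor succeeds for both $\tau$ and $\tau'$. Call a forecast *good* if $L(v)\le100c_0\eta$ under both distributions.

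Forecasts that are not good have probability at most $0.02$ for the ELCE, by Markov's inequality, and probability $0$ for the MLCE. By Lemma 3, good low forecasts carry at most $Cc_0\eta\le0.01w$ of the mass on $Q_\emptyset$. So good high forecasts carry at least $0.97w$ of that mass.

For a good high forecast, Lemma 3 gives $\mu(\{z_{i^*}\})\ge0.99$. Subtracting the two residuals at the center $z_{i^*}$ gives

$$\eta\,\Big|\sum_{i\in I}k_\gamma(z_{i^*},z_i)\,\mu(\{z_i\})\,(\tau_i-\tau_i')\Big|\le200c_0\eta .$$

If $\tau_{i^*}\ne\tau'_{i^*}$, the left side would be at least $0.98\eta$. Hence $\tau_{i^*}=\tau'_{i^*}$. The atoms on which $\tau$ and $\tau'$ agree therefore have mass at least $0.99\cdot0.97w>0.9w$. So $\tau$ and $\tau'$ differ in fewer than $|I|/10$ coordinates.

**Step 2: determining $\tau$ takes many examples.** By the Varshamov–Gilbert bound [Tsybakov, 2009, Lemma 2.9], there are at least $2^{|I|/8}$ vectors $\tau$ at pairwise Hamming distance at least $|I|/8$. By Step 1, a predictor succeeds for at most one of them. A learner that succeeds with probability $2/3$ thus identifies the true vector with probability $2/3$.

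At the atoms $z_i$, all class probabilities are at least $\beta$, so $\mathrm{KL}(P_\tau\|P_{\tau'})\le Cw\eta^2$. Fano's inequality gives

$$n\ge\frac{c\,|I|}{w\,\eta^2}.$$

With target error $c_0\eta$ and $|I|\asymp\epsilon^{-\kappa}$, the choices $w=1$ and $w=\eta$ give the two lower bounds. For $p=m=1$, only centers in the support of $\mu$ were used. ∎

### C.4 Proof of the Lower Bound in Theorem 2

Place $G'$ cubes of side $\gamma$ in $[0,1]^d$, at mutual distance at least $(d+4)\gamma\log(1/(\gamma\epsilon))$. We can arrange that

$$c\big(\gamma\log(1/(\gamma\epsilon))\big)^{-d}\le G'\le\gamma^{-d}.$$

Give each cube mass $1/G'$ and a rescaled copy of the instance with $w=1$, with its own bits $\tau$. After rescaling, each copy has bandwidth $1$. Between different cubes, the kernel is at most $\xi=(\gamma\epsilon)^{d+4}$.

Treat each pair $(v,Q)$ of a forecast and a cube as a level, with conditional residual measure $r^Q$. Pairs with $\mu(Q)<\epsilon/G'$ have total probability at most $\epsilon$. For every other pair and every $z\in Q$,

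$$\mu(Q)\,\|k*r^Q(z)\|\le L(v)\,(\mu(Q)+\xi)+\xi,$$

so $\|k*r^Q(z)\|\le L(v)+\epsilon^2$. Lemmas 2 and 3 therefore apply to these pairs with $L(v)+\epsilon^2$ in place of $L$. Section C.3 then applies with $G'|I|$ atoms, and with $0.96$ in place of $0.97$. It gives $n\ge cG'|I|/\eta^2$. ∎

### C.5 Proof of the Lower Bound in Theorem 3

Let $m=1$ and $B=\lfloor\epsilon^{-1/(d+2)}\rfloor$. Take the feature points $z_i$, for $0\le i<B^d$, from Section C.1 with $B_1=B$. Inputs are uniformly distributed pairs $(a,i)$ with $0\le a<B$. The input $(a,i)$ has features $z_i$ and

$$\hat p=\beta\Big(1+\frac aB+\frac i{2B^{d+1}}\Big),\qquad \bar y=\hat p+\eta\,\tau_{a,i}.$$

The base forecasts form $B$ windows, indexed by $a$ and separated by gaps of order $1/B$.

Put $W(v)=\mathbb E[(\bar y-v)^2\mid V=v]$. If the ELCE and the excess Brier score are both at most $c_0\eta$, then

$$\mathbb E[L(V)+W(V)]\le2c_0\eta+\eta^2\le3c_0\eta.$$

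Fix $v$, and let $(a^*,i^*)$ be the input whose base forecast is nearest to $v$. Split $r=r^{\rm near}+r^{\rm far}$ according to whether $a=a^*$. In the other windows, $|\bar y-v|\ge c/B$. They therefore have conditional mass at most $CB^2W$, and $\|r^{\rm far}\|_{TV}\le CBW$.

We claim that $|r^{\rm near}(\{z_i\})|\le CB(L+W)$ for every $i$. For $p=2$, this follows from the bump argument of Lemma 2, which gives $|r(\{z_i\})|\le CBL$. For $p=1$, apply (7) to the bounded lexicographic function $u$ built for the window $a^*$. Writing $T=\|r^{\rm near}\|_{TV}$ and $T'=\|r^{\rm far}\|_{TV}$, we get

$$T\le C\big(BL(T+T')\big)^{1/2}+CT',$$

and hence $T\le C(BL+T')$, which proves the claim.

Within the window $a^*$, we have $|\bar y-v|\ge c\,|i-i^*|/B^{d+1}$. Summing as in Lemma 3 and using $B^{d+2}\le1/\epsilon$, the inputs other than $(a^*,i^*)$ have conditional mass at most $C(L+W)/\eta$.

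Section C.3 now applies with $L+W$ in place of $L$, with $3c_0$ in place of $c_0$, and with no low forecasts. There are $B^{d+1}$ inputs, so

$$n\ge cB^{d+1}/\eta^2,$$

which is $\widetilde\Omega(\epsilon^{-3+1/(d+2)})$ for target error $c_0\eta$. ∎
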